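# The limit of the discrete objective functional for convection dominated Dirichlet boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the local discontinuous Galerkin method computes for an $L^2$ Dirichlet boundary control problem when the diffusion $\epsilon$ and the mesh size $h$ vanish together. We assume a convex polygon, constant coefficients, uniformly refined meshes, any degree $k\ge1$, and a penalty proportional to $\epsilon/h$. For $\epsilon=\kappa h$ the method converges to a homogenized control problem. Without control constraints, this is the transport limit with the regularization parameter $\omega$ replaced by $\omega/\Theta(\kappa)$, where $\Theta\ge1$ comes from a cell problem. On the standard mesh of the unit square with diagonal flow, $\Theta(\kappa)>1$ outside a discrete set of $\kappa$, and the computed optimal value can have the wrong limit. Shifting the Dirichlet datum by one constant per inflow edge removes the defect. The corrected method converges uniformly in $\epsilon\in(0,1]$. Its uniform order is at least $h^{1/2}$ if no side is parallel to the flow and the optimal state and adjoint of the transport limit are Lipschitz.

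**Keywords:** Dirichlet boundary control; local discontinuous Galerkin; objective functional; boundary layer; homogenization

## 1. Introduction

In the control of transport processes, the quantity of interest is often the optimal cost. Yücel [1] derived a goal-oriented estimator for this number, using the local discontinuous Galerkin (LDG) method because it copes with strong convection. Boundary layers contribute almost nothing to the cost when the diffusion is small, so one expects to obtain the cost without resolving them. In this paper we ask which number the method actually approaches.

We consider the problem

$$\min_{u\in U^{ad}}\ J(y,u)=\tfrac12\|y-y^d\|_{L^2(\Omega)}^2+\tfrac\omega2\|u\|_{L^2(\Gamma)}^2\tag{1}$$

subject to

$$L_\epsilon y:=-\epsilon\Delta y+\beta\cdot\nabla y+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma=\partial\Omega.\tag{2}$$

Here $\Omega$ is a convex polygon, $0<\epsilon\le1$, and $f,y^d\in L^2(\Omega)$. The coefficients $\beta\neq0$ and $\alpha,\omega>0$ are constant, as in the examples of [1]. The set $U^{ad}$ consists of all $u\in L^2(\Gamma)$ with $u^a\le u\le u^b$, where $-\infty\le u^a<u^b\le\infty$. The optimal control satisfies

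$$u=\operatorname{proj}_{[u^a,u^b]}(\epsilon\,\partial_nz/\omega),\qquad L_\epsilon^*z=y-y^d,\qquad z|_\Gamma=0.\tag{3}$$

The adjoint $z$ has a layer on the inflow boundary, and the control is read off from the flux inside this layer.

A priori estimates at fixed diffusion are well developed; see, e.g., [2,3]. For an LDG method, Benner, Hinze and Yücel [4] prove the order $h^{1/2}$ at fixed $\epsilon$. The closest work in the convection dominated regime is by Chen, Singler and Zhang [5], who treat a hybridizable method for $\epsilon<h$. Their bounds involve Sobolev norms of the exact solution, which blow up when layers form. Pollution by layers in distributed control is analyzed in [6,7]. For the state equation alone, Bouck and Walkington [8] study the joint limit $(h,\epsilon)\to0$. They prove convergence of a piecewise constant scheme and show that the continuous Galerkin method can have wrong limits.

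In our setting the discrete state equation converges uniformly in $\epsilon$ for every fixed control. Nevertheless, the discrete optimization problem may have a wrong limit. For $\epsilon\simeq h$, the discrete layer transmits some parts of each boundary edge better than others, and the optimizer exploits this. On uniformly refined meshes, with penalty proportional to $\epsilon/h$, we prove the following.

- The discrete optimal value is asymptotically never too large. It is correct if $\epsilon/h\to0$ or $\epsilon/h\to\infty$ (Theorem 3.7).
- For $\epsilon=\kappa h$ the limit is an explicit homogenized problem (Theorem 3.8). In Section 4 we compute its effective coefficient to second order in $\kappa$ for two classes of meshes.
- An edgewise correction, which changes none of the discrete spaces, restores convergence uniformly in $\epsilon$. The order is at least $h^{1/2}$ when no side is parallel to $\beta$ and the limit state and adjoint are Lipschitz (Theorem 3.9).

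We know of no earlier identification of this limit. The tools are borrowed: weighted test functions from [9,10], half-strip correctors as in [11], and periodic unfolding from [12]. That homogenization can alter a cost functional is known for oscillating coefficients [13]. Here the coefficients are constant and the microstructure is the mesh.

Section 2 introduces the scheme, and Section 3 contains the analysis. Examples are worked out in Section 4, and conclusions follow in Section 5.

## 2. Model problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for $L^2(\Gamma)$, and $\|\cdot\|_m$, $|\cdot|_m$ for $H^m(\Omega)$. A further subscript restricts the domain. Constants $C,c_0>0$ are independent of $h$ and $\epsilon$. Let $\Gamma^\pm$ be the union of the closed sides with $\pm\beta\cdot n>0$, and put $b=\max\{-\beta\cdot n,0\}$.

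The very weak solution of (2) is $S_\epsilon u+T_\epsilon f$. Here $T_\epsilon^*g=z\in H^2\cap H^1_0$ solves $L_\epsilon^*z=g$, and $S_\epsilon^*g=-\epsilon\partial_nz$. On convex polygons, $\|z\|_2\le C\|\Delta z\|$ for $z\in H^2\cap H_0^1$, and $\|v\|_\Gamma^2\le C\|v\|\|v\|_1$ for $v\in H^1$ [14]. With the energy estimate these give

$$\|z\|+\epsilon^{1/2}\|z\|_1+\epsilon^{3/2}\|z\|_2+\|\epsilon\partial_nz\|_\Gamma\le C\|g\|.\tag{4}$$

For $\epsilon=0$, let $S_0u+T_0f$ solve $L_0y=f$ with $y=u$ on $\Gamma^-$. Then

$$T_0^*g(x)=\int_0^{t^+(x)}e^{-\alpha t}g(x+t\beta)\,dt,\qquad S_0^*g=b\,T_0^*g,$$

where $t^+$ is the exit time. For $0\le\epsilon\le1$ we denote the optimal control, state and value by $u_\epsilon,y_\epsilon,J_\epsilon$. We set $g_\epsilon=y_\epsilon-y^d$ and $z_0=T_0^*g_0$. Minimizing on each streamline gives

$$u_0=\operatorname{proj}_{[u^a,u^b]}\frac{a_1}{a_2+\omega},\qquad a_1=S_0^*(y^d-T_0f),\qquad a_2=b\,\frac{1-e^{-2\alpha t^+}}{2\alpha}.\tag{5}$$

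Fix a conforming triangulation $\mathcal T_1$. For $1/h\in\mathbb N$, the mesh $\mathcal T_h$ divides each of its triangles into $h^{-2}$ congruent similar triangles. The spaces $V_h$ and $U_h$ consist of discontinuous piecewise polynomials of degree $k\ge1$ on the triangles and on the boundary edges, and $U_h^{ad}=U_h\cap U^{ad}$. We use the $L^2$ projection $\Pi$ onto $V_h$, the continuous piecewise linear interpolant $I_h$, and the mean value $\pi_h$ over each boundary edge.

Jumps $[\![\cdot]\!]$ and averages $\{\cdot\}$ are as in [1], with $[\![v]\!]=vn$ on $\Gamma$. The vector $\mathbf C_{12}$ is normal to each edge, has length $1/2$, and depends only on the direction of the edge. On interior edges put $\hat v=\{v\}+\mathbf C_{12}\cdot[\![v]\!]$ and $\hat{\mathbf r}=\{\mathbf r\}-\mathbf C_{12}[\![\mathbf r]\!]$. On $\Gamma$ put $\hat v=0$ and $\hat{\mathbf r}=\mathbf r$. With elementwise gradients, define $Gv,Ru\in V_h^2$ by $(Ru,\mathbf r)=\langle u,\mathbf r\cdot n\rangle$ and

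$$(Gv,\mathbf r)=(\nabla v,\mathbf r)+\sum_K\langle\hat v-v,\mathbf r\cdot n\rangle_{\partial K}=(\nabla v,\mathbf r)-\sum_E\langle[\![v]\!],\hat{\mathbf r}\rangle_E\tag{6}$$

for all $\mathbf r\in V_h^2$. Note that $G1=-R1$. The upwind form is

$$\begin{aligned}c(y,v)&=(\beta\cdot\nabla y,v)+\sum_K\langle|\beta\cdot n|(y-y^{\rm ext}),v\rangle_{\partial K^-}\\&=-(y,\beta\cdot\nabla v)+\sum_K\langle|\beta\cdot n|\,y,v-v^{\rm ext}\rangle_{\partial K^+},\end{aligned}\tag{7}$$

where $\partial K^\mp$ are the inflow and outflow parts of $\partial K$, and exterior traces vanish on $\Gamma$. For a fixed $\eta>0$, set

$$A_h(y,v)=\epsilon(Gy,Gv)+\sum_E\frac{\eta\epsilon}{h_E}\langle[\![y]\!],[\![v]\!]\rangle_E+c(y,v)+\alpha(y,v),$$

$$N_hv=-\epsilon\,Gv\cdot n+\frac{\eta\epsilon}{h_E}v,\qquad\Lambda_hv=N_hv+bv\qquad\text{on }\Gamma,$$

where $h_E$ is the length of $E$. After elimination of the auxiliary variable [15], the LDG state $y=S_hu+T_hf\in V_h$ solves

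$$A_h(y,v)=(f,v)+\langle u,\Lambda_hv\rangle\qquad\forall v\in V_h.\tag{8}$$

Thus $S_h^*=\Lambda_hT_h^*$. Minimizing (1) over $U_h^{ad}$ subject to (8) defines $u_h,y_h,J_h$.

This scheme differs from the one printed in [1] in two ways. The penalty has the stabilizing sign and is proportional to $\epsilon$. Also, as in [4], we solve the discrete minimization problem itself, so the optimality condition contains the whole flux $\Lambda_h$.

We now collect some standard estimates. Put $\ell=\max\{h,\epsilon\}$, and let $\tilde K$ be the union of $K$ and its edge neighbors. Define

$$|v|_{h,K}^2=\|\nabla v\|_K^2+h^{-1}\|[\![v]\!]\|_{\partial K}^2,\qquad|v|_h^2=\sum_K|v|_{h,K}^2,\qquad\nu_K(v)=\|v\|_{\tilde K}+\epsilon|v|_{h,K}.$$

**Energy.** With $\sigma_E=\eta\epsilon/h_E+|\beta\cdot n_E|/2$, we have

$$\|v\|_A^2:=A_h(v,v)=\epsilon\|Gv\|^2+\sum_E\sigma_E\|[\![v]\!]\|_E^2+\alpha\|v\|^2.$$

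Inverse estimates give, for $v\in V_h$,

$$\epsilon^{1/2}|v|_h\le C\|v\|_A,\qquad\|N_hv\|_\Gamma+\|\Lambda_hv\|_\Gamma\le C(\ell/h)^{1/2}\|v\|_A.\tag{9}$$

**Strip inequality.** Let $d$ be the distance to the line through a side of $\Omega$. A normal segment of length $s\ge h$ crosses at most $Cs/h$ edges. Integration along such segments gives $\|v\|_{\{d<s\}}\le Cs|v|_h$. Hence, for fixed $\gamma>0$,

$$\|e^{-\gamma d/\ell}v\|\le C\ell|v|_h.\tag{10}$$

**Commutators.** Let $\phi$ be Lipschitz and $M_K\ge\|\nabla\phi\|_{L^\infty(\tilde K)}$. Subtract a value $\phi_K$ of $\phi$ on $K$ in each local contribution and use inverse estimates. For $v,w\in V_h$ and $E\subset\partial K\cap\Gamma$, this yields

$$|A_h(v,\Pi(\phi w))-A_h(\Pi(\phi v),w)|\le C\sum_KM_K\nu_K(v)\nu_K(w),\tag{11}$$

$$\|\Lambda_h\Pi(\phi v)-\phi\Lambda_hv\|_E\le C\ell h^{-1/2}M_K\|v\|_{\tilde K}.\tag{12}$$

For $N_h$, (12) holds with $\epsilon$ in place of $\ell$.

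**Consistency in $H^1$.** For $w\in H^1$ put $\mathcal R(w,v)=A_h(\Pi w,v)-\langle w,\Lambda_hv\rangle-(L_0w,v)$. Then

$$\mathcal R(w,v)=\epsilon(G\Pi w+Rw,Gv)+\sum_E\frac{\eta\epsilon}{h_E}\langle[\![\Pi w-w]\!],[\![v]\!]\rangle_E+c(\Pi w-w,v).$$

In the second form of (7) the volume term vanishes by orthogonality. Therefore

$$|\mathcal R(w,v)|\le C\ell^{1/2}\|\nabla w\|\,\|v\|_A.\tag{13}$$

**Consistency in $H^2$.** For $z\in H^2$ and $\iota=z-I_hz$ put

$$\mathcal E(z,v)=\epsilon(\nabla v,\nabla\iota)-\epsilon\sum_E\langle[\![v]\!],\widehat{\nabla\iota}\rangle_E+c(v,\iota),\qquad\mathcal F(z)=\epsilon\partial_n\iota.$$

If $z=0$ on $\Gamma$, then $GI_hz=\nabla I_hz$, and integration by parts gives

$$(L_\epsilon^*z,v)-A_h(v,I_hz)=\mathcal E(z,v)+\alpha(v,\iota),\qquad\Lambda_hI_hz+\epsilon\partial_nz=\mathcal F(z).\tag{14}$$

Using the first form of (7), write $\mathcal E=\sum_K\mathcal E_K$, where $\mathcal E_K$ collects the terms containing $\iota|_K$. For $h\le\epsilon$,

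$$|\mathcal E_K(z,v)|\le C\epsilon h|z|_{2,K}|v|_{h,K},\qquad\|\mathcal F(z)\|_E\le C\epsilon h^{1/2}|z|_{2,K}.\tag{15}$$

Finally, replacing $\beta$ by $-\beta$ transposes $A_h$. It exchanges $T_h$ with $T_h^*$ and $T_\epsilon$ with $T_\epsilon^*$. We call this *flow reversal*.

**Lemma 2.1.** *The operators $S_\epsilon,T_\epsilon,S_h,T_h$ are uniformly bounded in $L^2$, and*

$$\|S_h-S_\epsilon\|+\|(I-\pi_h)S_\epsilon^*\|\le C(h/\ell)^{1/2}.\tag{16}$$

*For $h\le\epsilon$, moreover, $\|T_h^*g-I_hT_\epsilon^*g\|_A\le C(h/\epsilon)\|g\|$.*

**Proof.** We have $\|T_h^*g\|_A\le C\|g\|$, so (4) and (9) settle the case $\epsilon\le h$. Let $h\le\epsilon$ and $z=T_\epsilon^*g$. The last assertion follows from (14), (15) and (4), which also give $\|\mathcal F(z)\|_\Gamma\le C(h/\epsilon)^{1/2}\|g\|$. Now apply (9) to
$$S_h^*g-S_\epsilon^*g=\Lambda_h(T_h^*g-I_hz)+\mathcal F(z).$$
Since $\partial_nI_hz$ is edgewise constant, we also have $\|(I-\pi_h)S_\epsilon^*g\|_\Gamma\le\|\mathcal F(z)\|_\Gamma$. □

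We compare control problems by an argument of Falk's type [16].

**Lemma 2.2.** *Let $\mathcal C'\subset\mathcal C$ be closed convex subsets of a Hilbert space, and let $\tilde w\in\mathcal C'$. Let $w$ minimize $j(w)=\frac12\|Bw-r\|^2+\frac\omega2\|w\|^2$ over $\mathcal C$, and put $g=Bw-r$. Define $j',w',g'$ likewise from $B',r',\mathcal C'$. Set*

$$\vartheta=\|(B'-B)^*g\|,\qquad\delta=\|w-\tilde w\|+\|B'w-r'-g\|+\langle\nabla j(w),\tilde w-w\rangle^{1/2}.$$

*Then $\|w-w'\|+\|g-g'\|\le C(\vartheta+\delta)$ and*

$$\frac\omega2\|w-w'\|^2-C\delta\le j(w)-j'(w')\le\frac{\vartheta^2}{2\omega}+C\delta.\tag{17}$$

*Here $C$ depends only on $\omega$ and on bounds for $B,B',r,r',w,\tilde w$.*

**Proof.** Put $v=w'-\tilde w$. We have $\nabla j'(\tilde w)=\nabla j(w)+(B'-B)^*g+O(\delta)$, and optimality of $w$ gives $\langle\nabla j(w),v\rangle\ge-\delta^2$. By optimality of $w'$ and strong convexity,

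$$\tfrac\omega2\|v\|^2\le j'(\tilde w)-j'(w')\le\delta^2+(\vartheta+C\delta)\|v\|-\tfrac\omega2\|v\|^2.$$

Since $|j'(\tilde w)-j(w)|\le C\delta$, the assertions follow. □

## 3. Goal-oriented error analysis

### 3.1. The discrete boundary layer

Let $e\subset\Gamma^-$ be an edge of $\mathcal T_1$, belonging to $K_e\in\mathcal T_1$. Place the origin at an endpoint of $e$, and let $d$ be the distance to the line through $e$. The map $x\mapsto x/h$ sends $\mathcal T_h|_{K_e}$ into a fixed lattice triangulation of a half-plane. This lattice is periodic under translation by $e$ and consists of rows parallel to $e$.

A *cell function* is a periodic piecewise polynomial of degree $k$ on this lattice. Integrals and sums are taken over one period. We write $A,N,\Lambda$ for $A_h,N_h,\Lambda_h$ with

$$h=1,\qquad\epsilon=\kappa\ge0,\qquad\alpha=0,\qquad\ell=\max\{1,\kappa\}.$$

For $\kappa=\epsilon/h$ these are the rescaled original objects without the reaction term. With $\varphi=e^{2\gamma d/\ell}$ and $\varphi_K=\min_K\varphi$, put $\|v\|_*^2=\sum_K\varphi_K\nu_K(v)^2$.

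The *cell problem* asks for an exponentially decaying cell function $\chi$ with

$$A(v,\chi)=\langle1,Nv\rangle_e\quad\text{for all cell functions }v\text{ supported in finitely many rows.}\tag{18}$$

Equivalently, $A(v,1-\chi)=0$. Thus $\chi$ is the discrete counterpart of the exact layer $\chi^\circ=e^{-bd/\epsilon}$, for which $1-\chi^\circ$ has flux $b$. Parametrize $e$ affinely by $t\in(0,1)$ and define

$$m=\Lambda(1-\chi)\in\mathbb P_k(0,1),\qquad\rho=\frac mb-1,\qquad\Theta(\kappa)=1+\int_0^1\rho^2\,dt.$$

**Lemma 3.1.** *Problem (18) has a unique solution, which is analytic in $\kappa\in[0,\infty)$. Moreover,*

$$\int_0^1\rho\,dt=0,\qquad|\rho|\le C\min\{\kappa,\kappa^{-1/2}\}.$$

*For a small fixed $\gamma>0$, we have $\|\chi\|_*\le C\kappa$ if $\kappa\le1$, and $\|I_1\chi^\circ-\chi\|_*\le C\kappa^{-1/2}$ if $\kappa\ge1$.*

**Proof.** Put $s_K^2=\kappa\|Gv\|_K^2+\sum_{E\subset\partial K}\sigma_E\|[\![v]\!]\|_E^2$. Integration by parts gives

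$$c(\varphi v,v)=\frac12\sum_E\int_E\varphi|\beta\cdot n|\,|[\![v]\!]|^2+\frac{\gamma b}\ell\int\varphi v^2.$$

On $K$, both $\Pi(\varphi v)-\varphi v$ and $G\Pi(\varphi v)-\varphi Gv$ are bounded by $C\gamma\ell^{-1}\varphi_K\|v\|_{\tilde K}$. The first is orthogonal to $\beta\cdot\nabla v$. Since $\kappa,\sigma_E\le C\ell$, the second form of (7) yields

$$A(\Pi(\varphi v),v)\ge\sum_K\varphi_K\Big(\frac12s_K^2+\frac{\gamma b}\ell\|v\|_K^2-C\gamma\ell^{-1/2}s_K\|v\|_{\tilde K}\Big).$$

Also $s_K^2\ge c_0\kappa|v|_{h,K}^2$. By Young's inequality, for each sufficiently small $\gamma\le b/2$,

$$A(\Pi(\varphi v),v)\ge c_0(\gamma)\,\ell^{-1}\|v\|_*^2.\tag{19}$$

The map $v\mapsto\Pi(\varphi v)$ is bijective on each element, so the Lax–Milgram lemma gives existence. Uniqueness follows because $\gamma$ may be taken arbitrarily small. The problem is affine in $\kappa$, and a Neumann series with the weight frozen gives analyticity. For $\kappa\le1$, (19) yields $\|\chi\|_*\le C\kappa$ and hence $|\rho|\le C\kappa$.

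Let $\kappa\ge1$ and $D=I_1\chi^\circ-\chi$. Applying (14) to $1-\chi^\circ$ gives

$$A(v,D)=-\mathcal E(\chi^\circ,v),\qquad b\rho=\Lambda D-\mathcal F(\chi^\circ).\tag{20}$$

Since $\|\chi^\circ\|_*\le C\kappa^{1/2}$, (15) implies

$$|\mathcal E(\chi^\circ,\Pi(\varphi D))|\le C\kappa^{-2}\sum_K\varphi_K\|\chi^\circ\|_K\,\nu_K(D)\le C\kappa^{-3/2}\|D\|_*.$$

Thus $\|D\|_*\le C\kappa^{-1/2}$ by (19), and $|\rho|\le C\kappa^{-1/2}$ by (20).

Finally, the decay of $\chi$ permits $v=1$ in (18). Since $A(1,\chi)=\langle1,\Lambda\chi\rangle_e$, we obtain $\int_0^1m\,dt=b$. □

The next lemma shows that the interior sees a periodic boundary datum only through its $m$-weighted mean.

**Lemma 3.2.** *Let $\kappa>0$, $p\in\mathbb P_k(0,1)$ and $\int_0^1mp\,dt=0$. Then there is a square integrable cell function $\xi$ with $A(\xi,v)=\langle p,\Lambda v\rangle_e$ for all $v$ as in (18).*

**Proof.** Constants may depend on $\kappa$ here. We have $A(v,v)\ge c_0|v|_h^2$ and $|\langle p,\Lambda v\rangle_e|\le C|v|_h$. Solving on finitely many rows and taking a diagonal subsequence gives a solution with $|\xi|_h<\infty$.

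Let $\bar\xi_j$ be its mean over row $j$. Let $\tau_j^2$ be the part of $|\xi|_h^2$ from the rows $i$ with $|i-j|\le3$. Then $|\xi-\bar\xi_j|\le C\tau_j$ on these rows, and $|\bar\xi_j|\le Cj^{1/2}$. Hence $\xi$ and $\chi$ are admissible test functions in each other's equations.

Let $\mathbf 1_j$ be the indicator function of the first $j\ge5$ rows. Then

$$0=\langle p,m\rangle_e=A(\xi,\mathbf 1_j-\chi)=A(\xi,\mathbf 1_j)-\langle1,N\xi\rangle_e.$$

The last expression is the numerical flux of $\xi$ from row $j$ to row $j+1$, which equals $b|e|\bar\xi_j+O(\tau_j)$. Therefore $|\xi|\le C\tau_j$ on row $j$, and $\sum_j\tau_j^2<\infty$. □

From now on $\kappa=\epsilon/h$. We define $\rho_h$ on $\Gamma$ by placing a rescaled copy of $\rho$ on every fine edge of each $e$. Outside $\Gamma^-$ we put $\rho=\rho_h=0$ and $\Theta=1$. By Lemma 3.1,

$$\pi_h\rho_h=0,\qquad|\rho_h|\le C(h/\ell)^{1/2}.\tag{21}$$

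### 3.2. Errors in the adjoint flux and in the state

In Lemma 3.3 and Theorem 3.4 we assume

$$\|z\|_{W^{1,\infty}(\Omega)}\le1,\qquad z=0\ \text{ on }\Gamma\setminus\Gamma^-,\qquad g=L_0^*z.\tag{22}$$

We first construct cut-offs at scale $\ell$. Extend $z$ as a Lipschitz function and mollify it at this scale. Multiply by a smooth cut-off that vanishes within distance $C_1\ell$ of $\Gamma\setminus\Gamma^-$ and of the boundary vertices of $\mathcal T_1$, and equals one beyond $2C_1\ell$. The result $\tilde z$ satisfies

$$\|\tilde z\|_1+\ell\|\tilde z\|_2\le C,\qquad\|\tilde z-z\|\le C\ell,\qquad\|\tilde z-z\|_\Gamma\le C\ell^{1/2}.$$

Indeed, $z=O(\ell)$ near $\Gamma\setminus\Gamma^-$, and the neighborhoods of the vertices have area $O(\ell^2)$.

Next, obtain $\phi_e$ from $\tilde z|_{K_e}$ by a smooth cut-off between the distances $C_0\ell$ and $2C_0\ell$ from the other two edges of $K_e$, and extend it by zero. Take $C_0$ so large that the stencils meeting $\operatorname{supp}\phi_e$ stay away from those edges. Then take $C_1$ so large that $\sum_e\phi_e=\tilde z$ on $\Gamma$. We have

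$$|\phi_e|\le C,\qquad|\nabla\phi_e|+\ell|\nabla^2\phi_e|\le C(1+\ell^{-1}\mathbf 1_{W_e}),\tag{23}$$

where $W_e$ consists of two strips of width $C\ell$ transversal to $e$.

**Lemma 3.3.** *Assume (22), and construct the cut-offs at scale $\epsilon$. Then*

$$T_\epsilon^*g=r-\sum_e\phi_e\chi^\circ_e,\qquad\|r\|_1+\epsilon\|r\|_2\le C,$$

*and $\|T_\epsilon^*g-z\|+\|S_\epsilon^*g-bz\|_\Gamma\le C\epsilon^{1/2}$.*

**Proof.** The function $Z=\tilde z-\sum_e\phi_e\chi_e^\circ$ lies in $H^2\cap H_0^1$. Its residual is

$$L_\epsilon^*Z-g=-\epsilon\Delta\tilde z+L_0^*(\tilde z-z)-\sum_e\chi_e^\circ\,(L_\epsilon^*\phi_e+2b\,\nabla d\cdot\nabla\phi_e).$$

Each term is $O(1)$ in $L^2$ and $O(\epsilon)$ in $H^{-1}$. For the last one, (23) shows that it stays bounded in $L^2$ after multiplication by $e^{bd/(2\epsilon)}$, while $\|e^{-bd/(2\epsilon)}v\|\le C\epsilon\|\nabla v\|$ for $v\in H^1_0$.

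The energy estimate and $H^2$ regularity show that $r'=T_\epsilon^*g-Z$ satisfies $\epsilon^{-1/2}\|r'\|+\|r'\|_1+\epsilon\|r'\|_2\le C$. Take $r=\tilde z+r'$. The remaining bounds follow from $\|\chi_e^\circ\|\le C\epsilon^{1/2}$, the trace inequality, and

$$S_\epsilon^*g=-\epsilon\partial_nr+\sum_e(b\phi_e+\epsilon\partial_n\phi_e).\qquad\square\tag{24}$$

**Theorem 3.4.** *Under (22), for all $h$ and all $\epsilon\in(0,1]$,*

$$\|S_h^*g-S_\epsilon^*g-\rho_hbz\|_\Gamma+\|T_h^*g-T_\epsilon^*g\|+\|(I-\pi_h)S_\epsilon^*g\|_\Gamma\le Ch^{1/2}.$$

**Proof.** Let $M_K$ be the maximum over $\tilde K$ of the last bound in (23), and put $M_K=0$ if $\phi_e$ vanishes on $\tilde K$. In each row of $K_e$ we have $\sum M_K^2\le C/(h\ell)$.

For a periodic function $D$, let $D_h=D(\cdot/h)$ on $K_e$ and $D_h=0$ elsewhere. Scaling, the weighted Cauchy–Schwarz inequality and (10) give

$$\sum_KM_K\nu_K(D_h)\nu_K(v)\le C(h\ell)^{1/2}\|D\|_*|v|_h.\tag{25}$$

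Let $A_h^0$ denote $A_h$ without the reaction term. For cell functions $D$, (11), (12) and (25) yield

$$\begin{aligned}|A_h(v,\Pi(\phi_eD_h))-A_h^0(\Pi(\phi_ev),D_h)|&\le C(h\ell)^{1/2}\|D\|_*|v|_h,\\\|\Lambda_h\Pi(\phi_eD_h)-\phi_e\Lambda_hD_h\|_\Gamma+\|D_h\|&\le C\ell^{1/2}\|D\|_*.\end{aligned}\tag{26}$$

*Case $\epsilon\le h$.* Put $Z_h=\Pi z-\sum_e\Pi(\phi_e\chi_{e,h})$, where $\chi_e$ solves (18) for the edge $e$. By (13) and flow reversal,

$$A_h(v,\Pi z)=(g,v)+\langle z,N_hv\rangle+O(h^{1/2})\|v\|_A.$$

By (26), (18) and $\|\chi_e\|_*\le C\epsilon/h$, and then by (12) and (10),

$$A_h(v,\Pi(\phi_e\chi_{e,h}))=\langle1,N_h\Pi(\phi_ev)\rangle+O(\epsilon)|v|_h=\langle\phi_e,N_hv\rangle+O(\epsilon)|v|_h.$$

Since $\|z-\sum_e\phi_e\|_\Gamma\le Ch^{1/2}$, (9) gives $\|T_h^*g-Z_h\|_A\le Ch^{1/2}$. By (12) and (26), up to errors $O(h^{1/2})$ in $L^2$, we have $Z_h=z$ in $\Omega$ and

$$\Lambda_hZ_h=\sum_e\phi_e\Lambda_h(1-\chi_{e,h})=(1+\rho_h)bz\quad\text{on }\Gamma.$$

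Now (9) and Lemma 3.3 give all three bounds.

*Case $h\le\epsilon$.* Here $\ell=\epsilon$. Write $\zeta=T_\epsilon^*g=r-\sum_e\phi_e\chi_e^\circ$ as in Lemma 3.3, and let $D_e$ be as in (20). From (23),

$$|(\phi_e-\phi_K)\chi_e^\circ|_{2,K}\le C\epsilon^{-1}M_K\|\chi_e^\circ\|_K,\qquad|\Pi((\phi_e-\phi_K)v)|_{h,K}\le CM_K\|v\|_{\tilde K}.$$

We subtract $\phi_K$ in each $\mathcal E_K$ and use (15), (25) and $\|\chi^\circ\|_*\le C\kappa^{1/2}$. This gives

$$|\mathcal E(\phi_e\chi_e^\circ,v)-\mathcal E(\chi_e^\circ,\Pi(\phi_ev))|\le C\frac h\epsilon\sum_KM_K\|\chi_e^\circ\|_K\,\nu_K(v)\le Ch|v|_h.$$

In the same way, $\|\mathcal F(\phi_e\chi_e^\circ)-\phi_e\mathcal F(\chi_e^\circ)\|_E\le Ch^{3/2}M_K$. Summed over the first row, this difference is $O(h\epsilon^{-1/2})$ in $L^2(\Gamma)$. Furthermore,

$$|\mathcal E(r,v)|\le Ch|v|_h,\qquad\|\mathcal F(r)\|_\Gamma\le Ch^{1/2},\qquad\|\zeta-I_h\zeta\|\le Ch^2\epsilon^{-3/2}\le Ch\epsilon^{-1/2}.$$

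Set $\theta_h=T_h^*g-I_h\zeta-\sum_e\Pi(\phi_eD_{e,h})$. By (14), (20), (26) and $\|D_e\|_*\le C\kappa^{-1/2}$,

$$|A_h(v,\theta_h)|\le Ch\epsilon^{-1/2}\|v\|_A.$$

Hence $\|\theta_h\|+\|\Lambda_h\theta_h\|_\Gamma\le Ch^{1/2}$ by (9). Together with (26), this bounds $T_h^*g-\zeta$. Moreover, up to errors $O(h^{1/2})$,

$$S_h^*g-S_\epsilon^*g=\sum_e\phi_e\big(\Lambda_hD_{e,h}-\mathcal F(\chi_e^\circ)\big)=\rho_hb\tilde z=\rho_hbz,$$

where the last step uses (21).

For the third bound we use (24). Its first term differs from an edgewise constant by $\mathcal F(r)$. The other terms have $H^1(e)$ norm at most $C\epsilon^{-1/2}$, so they contribute $O(h\epsilon^{-1/2})$. □

**Lemma 3.5.** *Let $y$ be Lipschitz on $\overline\Omega$ and $u$ Lipschitz on $\Gamma$, with $u=y$ on $\Gamma\setminus\Gamma^+$. Put $f=L_0y$. Then, with $C$ depending on the Lipschitz norms,*

$$\|S_\epsilon u+T_\epsilon f-y\|\le C\epsilon^{1/2},\qquad\|(S_h-S_\epsilon)u+(T_h-T_\epsilon)f\|\le Ch^{1/2}.$$

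**Proof.** Extend $u$ to a Lipschitz function $w$. For the pair $(y-w,0)$, the assertions follow from Lemma 3.3 and Theorem 3.4 by flow reversal. It remains to treat $Y=S_\epsilon w+T_\epsilon L_0w$ and $Y_h=S_hw+T_hL_0w$.

For $\|g\|\le1$ and $\zeta=T_\epsilon^*g$,

$$(Y-w,g)=-\epsilon(\nabla w,\nabla\zeta),\qquad(Y_h-\Pi w,g)=-\mathcal R(w,T_h^*g).$$

By (4) and (13), this proves the first bound, and also the second when $\epsilon\le h$.

For $h\le\epsilon$, Lemma 2.1 and (13) allow us to replace $T_h^*g$ by $I_h\zeta$ with an error $O(h\epsilon^{-1/2})$. Integration by parts in (6) gives

$$\mathcal R(w,I_h\zeta)=\epsilon(\nabla w,\nabla I_h\zeta)+\epsilon\sum_{E\not\subset\Gamma}\langle\widehat{\Pi w}-w,[\![\nabla I_h\zeta]\!]\rangle_E=\epsilon(\nabla w,\nabla\zeta)+O(\epsilon h|\zeta|_2).$$

By (4), the remainder is $O(h\epsilon^{-1/2})$, hence $O(h^{1/2})$. □

**Corollary 3.6.** *The map $\epsilon\mapsto(u_\epsilon,y_\epsilon)$ is continuous from $[0,1]$ to $L^2(\Gamma)\times L^2(\Omega)$. As $h\to0$,*

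$$(S_h-S_\epsilon)u+(T_h-T_\epsilon)f\to0,\qquad(S_h^*-S_\epsilon^*-\rho_hS_0^*)g\to0,\qquad(I-\pi_h)S_\epsilon^*g\to0$$

*in $L^2$, uniformly for $\epsilon\in(0,1]$ and for $u,f,g$ in compact subsets of $L^2$.*

**Proof.** By convexity of $\Omega$, every $g\in C_c^\infty(\Omega)$ satisfies (22) up to a factor, with $z=T_0^*g$. The data of Lemma 3.5 are also dense: take $u=w|_\Gamma$ and $y=w+T_0f'$, with $w$ Lipschitz and $f'\in C_c^\infty(\Omega)$. Uniform boundedness now gives the three limits.

By the same density, Lemmas 3.3 and 3.5 show that $S_\epsilon,S_\epsilon^*,T_\epsilon$ are strongly continuous at $\epsilon=0$. For $\epsilon>0$ they are norm continuous. Lemma 2.2 with $\mathcal C'=\mathcal C$ and $\tilde w=w$ proves the first assertion. □

### 3.3. The limit of the objective functional

**Theorem 3.7.** *As $h\to0$, uniformly in $\epsilon\in(0,1]$,*

$$\frac\omega2\|u_\epsilon-u_h\|_\Gamma^2-o(1)\le J_\epsilon-J_h\le\frac1{2\omega}\int_{\Gamma^-}\big(\Theta(\epsilon/h)-1\big)b^2z_0^2\,ds+o(1).$$

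*In particular, the errors in the control and in the optimal value vanish if $\epsilon/h\to0$ or $\epsilon/h\to\infty$.*

**Proof.** Apply Lemma 2.2 with $B=S_\epsilon$, $B'=S_h$ and $\tilde w=\pi_hu_\epsilon\in U_h^{ad}$. By (3), $\omega\|(I-\pi_h)u_\epsilon\|_\Gamma\le\|(I-\pi_h)S_\epsilon^*g_\epsilon\|_\Gamma$. Since $\pi_h$ is an orthogonal projection,

$$\delta\le C\|(I-\pi_h)S_\epsilon^*g_\epsilon\|_\Gamma+\|(S_h-S_\epsilon)u_\epsilon+(T_h-T_\epsilon)f\|.\tag{27}$$

Corollary 3.6 gives $\delta=o(1)$ and $\vartheta=\|\rho_hS_0^*g_\epsilon\|_\Gamma+o(1)$. We may replace $g_\epsilon$ by $g_0$, using continuity for $\epsilon\le h^{1/2}$ and (21) otherwise. Since $\pi_h(\rho_h^2)=\Theta-1$, the quantity $\vartheta^2$ equals the stated integral up to $o(1)$. The last claim follows from Lemma 3.1. □

Now fix $\kappa>0$. Let $X=L^2(\Gamma;\mathbb P_k(0,1))$, with the norm of $L^2(\Gamma\times(0,1))$. For $x\in e$, let $\rho(x,\cdot)$ be the profile belonging to $e$. The *homogenized problem* is

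$$\min_{w\in X,\ u^a\le w\le u^b}\ \frac12\|S_0\mathcal Mw+T_0f-y^d\|^2+\frac\omega2\|w\|_X^2,\qquad\mathcal Mw=\int_0^1(1+\rho)w\,dt.\tag{28}$$

Denote its minimizer, state and value by $w^\#,y^\#,J^\#$. Define $\Phi_h:X\to U_h$ by letting $\Phi_hw$, at the point with parameter $t$ on an edge $E$, be the mean of $w(\cdot,t)$ over $E$.

**Theorem 3.8.** *Let $\epsilon=\kappa h$ with $\kappa>0$ fixed, and let $h\to0$. Then $J_\epsilon\to J_0$, whereas*

$$J_h\to J^\#\le J_0,\qquad\|y_h-y^\#\|\to0,\qquad\|u_h-\Phi_hw^\#\|_\Gamma\to0.$$

*(a) Suppose that $\Theta>1$, $u^a<u_0<u^b$ and $u_0\ne0$ hold together on a set of positive measure. Then $J^\#<J_0$ and $\lim\|u_h-u_\epsilon\|_\Gamma>0$.*

*(b) Without control constraints, $y^\#$ and $J^\#$ are the optimal state and value of*

$$\min_u\ \frac12\|S_0u+T_0f-y^d\|^2+\frac12\int_\Gamma\frac\omega\Theta\,u^2\,ds.$$

*With $a_1,a_2$ from (5), the limiting error in the goal is then*

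$$J_0-J^\#=\frac12\int_{\Gamma^-}a_1^2\Big(\frac1{a_2+\omega/\Theta}-\frac1{a_2+\omega}\Big)ds.$$

**Proof.** The map $\Phi_h^*:U_h\to X$ is an isometry. Both $\Phi_h$ and $\Phi_h^*$ preserve the bounds, and $\Phi_h^*\Phi_h\to I$ strongly. We apply Lemma 2.2 in $X$ with

$$B=S_0\mathcal M,\qquad B'=S_h\Phi_h,\qquad\mathcal C'=\Phi_h^*U_h^{ad},\qquad\tilde w=\Phi_h^*\Phi_hw^\#.$$

Then $w'=\Phi_h^*u_h$. Since $B^*g=(1+\rho)S_0^*g$, Corollary 3.6 and its proof give $S_h^*g=\Phi_hB^*g+o(1)$. Thus $\vartheta\to0$. To obtain $\delta\to0$, it remains to show that $B'w^\#\to Bw^\#$.

Outside $\Gamma^-$, $w^\#$ is the constant $\operatorname{proj}_{[u^a,u^b]}0$. Hence $w^\#=\mathcal Mw^\#+w^\circ$, where $w^\circ$ is supported on $\Gamma^-$ and $\mathcal Mw^\circ=0$. For the first part, $S_h\pi_h\mathcal Mw^\#\to Bw^\#$.

For the second part, by density it suffices to prove $S_h(\phi p_h)\to0$. Here $p$ is as in Lemma 3.2, $p_h$ is its rescaled periodic copy on $e$, and $\phi$ is smooth and supported in $K_e$ away from the other two edges. The function $\xi$ of Lemma 3.2 satisfies $\|\xi_h\|\le Ch^{1/2}$. Since $\epsilon=\kappa h$, we have $\nu_K(v)\le C\|v\|_{\tilde K}$ on $V_h$. Then (11) and (12) give

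$$A_h(\Pi(\phi\xi_h),v)=\langle\phi p_h,\Lambda_hv\rangle+O(h^{1/2})\|v\|.$$

Therefore $\|S_h(\phi p_h)\|\le Ch^{1/2}$, and the three limits follow.

Regarded as a function constant in $t$, the control $u_0$ is admissible in (28) and has cost $J_0$. Thus $J^\#\le J_0$. Where the bounds are inactive, the gradient of (28) at $u_0$ is $\omega u_0+(1+\rho)bz_0=-\omega\rho u_0$. Under the hypothesis of (a), $u_0$ is therefore not the minimizer. Consequently $J^\#<J_0$ and $\|u_h-u_\epsilon\|_\Gamma\to\|w^\#-u_0\|_X>0$.

For (b), note that $\int_0^1(1+\rho)^2dt=\Theta$. The least value of $\int_0^1w^2dt$ subject to $\mathcal Mw=u$ is therefore $u^2/\Theta$. Minimization on each streamline gives the formula. □

### 3.4. A corrected scheme

Theorem 3.8 locates the defect. A datum $u$ injects the mass $\int_Eb(1+\rho_h)u$ through an edge $E$, instead of $\int_Ebu$. The edgewise shift

$$Q_hu=u-\pi_h(\rho_hu)$$

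restores the balance, because $\int_E(1+\rho_h)Q_hu=\int_Eu$. Let $\tilde u_h,\tilde y_h,\tilde J_h$ be the optimal control, state and value of

$$\min_{u\in U_h^{ad}}J(S_hQ_hu+T_hf,\,u).\tag{29}$$

The spaces and the stiffness matrix are unchanged. One cell problem is needed for each inflow edge of $\mathcal T_1$.

**Theorem 3.9.** *Put*

$$\mathrm{err}(h)=\sup_{0<\epsilon\le1}\big(\|u_\epsilon-\tilde u_h\|_\Gamma+\|y_\epsilon-\tilde y_h\|+|J_\epsilon-\tilde J_h|\big).$$

*(a) For all $f,y^d\in L^2(\Omega)$, $\mathrm{err}(h)\to0$ as $h\to0$.*

*(b) If no side of $\Omega$ is parallel to $\beta$, and $y_0,z_0$ are Lipschitz, then $\mathrm{err}(h)\le Ch^{1/2}$.*

**Proof.** We have $Q_h^*=I-\rho_h\pi_h$. By (16) and (21),

$$\|S_hQ_h-S_\epsilon\|\le C(h/\ell)^{1/2},\qquad\|Q_hu-u\|_\Gamma\le C\|u-\pi_hu\|_\Gamma.\tag{30}$$

Under (22), Theorem 3.4, Lemma 3.3 and $\pi_h\rho_h=0$ give $\|\pi_hS_h^*g-bz\|_\Gamma\le C\ell^{1/2}$. Using Theorem 3.4 and (21) again,

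$$\|Q_h^*S_h^*g-S_\epsilon^*g\|_\Gamma\le Ch^{1/2}+\|\rho_h(bz-\pi_hS_h^*g)\|_\Gamma\le Ch^{1/2}.\tag{31}$$

Apply Lemma 2.2 with $B=S_\epsilon$, $B'=S_hQ_h$ and $\tilde w=\pi_hu_\epsilon$. All three errors are at most $C(\vartheta+\delta)$. By (30), the bound (27) remains valid.

(a) By density, (30) and (31), we have $(Q_h^*S_h^*-S_\epsilon^*)g\to0$ uniformly in $\epsilon$ and for $g$ in compact sets. Corollary 3.6 then gives $\vartheta+\delta\to0$ uniformly.

(b) Up to a factor, $z_0$ satisfies (22) with $g=g_0$. The control $u_0$ equals $y_0$ on $\Gamma^-$ and is constant on $\Gamma^+$. It is continuous at the two junctions, because $z_0$ vanishes there. So Lemma 3.5 applies to $(y_0,u_0)$. Lemmas 2.2, 3.3 and 3.5 now yield

$$\|u_\epsilon-u_0\|_\Gamma+\|g_\epsilon-g_0\|\le C\epsilon^{1/2}.$$

By (16) and (30), replacing $(u_\epsilon,g_\epsilon)$ by $(u_0,g_0)$ in $\vartheta$ and in (27) costs at most $C(h/\ell)^{1/2}\epsilon^{1/2}\le Ch^{1/2}$. After this replacement, (31), Theorem 3.4 and Lemma 3.5 bound all terms by $Ch^{1/2}$. □

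The travel times to $\Gamma^\pm$ are minima of affine functions, hence Lipschitz. By (5), the hypothesis of (b) therefore holds if $f$ and $y^d$ are Lipschitz, no side is parallel to $\beta$, and $b$ is constant on $\Gamma^-$.

## 4. Examples

We now show by exact calculation that $\Theta>1$ occurs. Write $N=\kappa N_1$. By Lemma 3.1, $\chi=\kappa\chi_1+O(\kappa^2)$ and $m=b+\kappa m_1+O(\kappa^2)$, where

$$c(v,\chi_1)=\langle1,N_1v\rangle_e,\qquad m_1=N_11-b\chi_1.$$

Let $p\in\mathbb P_k(0,1)$. Suppose that a bounded cell function $\xi$ has trace $p$ on $e$ and satisfies $c(\xi,\chi_1)=b\langle p,\chi_1\rangle_e$. Then $\langle p,m_1\rangle_e=\langle p,N_11\rangle_e-\langle1,N_1\xi\rangle_e$. The penalty terms cancel, and $G1=-R1$ gives

$$\langle p,m_1\rangle_e=\langle1,(G\xi+Rp)\cdot n\rangle_e.\tag{32}$$

Expansion in the shifted Legendre polynomials $P_j$ shows that the functional $p\mapsto p(1)-p(0)$ on $\mathbb P_k\subset L^2(0,1)$ has squared norm

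$$c_k=4\sum_{j\le k,\ j\text{ odd}}(2j+1).$$

Thus $c_1=c_2=12$ and $c_3=c_4=40$.

### 4.1. Example 1: oblique inflow

**Proposition 4.1.** *Suppose that $\beta\cdot n>0$ on the other two edges of $K_e$, and that $\hat v$ is the upwind value on edges parallel to them. Let $\beta_t$ be the component of $\beta$ along $e$. Then, for every $\eta>0$,*

$$\Theta(\kappa)=1+c_k\Big(\frac{\beta_t\kappa}{b^2|e|}\Big)^2+O(\kappa^3).$$

**Proof.** Here $N_1v$ depends only on $v|_{K_e}$. For $w$ supported in $K_e$,
$$c(v,w)=(\beta\cdot\nabla v,w)_{K_e}+b\langle v,w\rangle_e.$$
This form is nondegenerate on $\mathbb P_k(K_e)$. Indeed, if it vanishes for all $v$, then taking $v$ constant along $\beta$ gives $w=d\,q$ with $q\in\mathbb P_{k-1}$. Taking $\beta\cdot\nabla v=q$ gives $q=0$. By uniqueness, $\chi_1$ is therefore supported in $K_e$.

Let $\xi$ extend $p$ constantly along $\beta$ in $K_e$, and by zero elsewhere. Then (32) gives

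$$\langle p,m_1\rangle_e=\int_e\partial_n\xi=\frac{\beta_t}b\big(p(1)-p(0)\big),$$

and the expansion follows. □

### 4.2. Example 2: the unit square

Take $\Omega=(0,1)^2$ and $\beta=(1,1)^T$, as in the first example of [1]. Let $\mathcal T_1$ consist of the two triangles separated by $x_1=x_2$.

**Proposition 4.2.** *For every $k\ge1$, every $\eta>0$ and every choice of $\mathbf C_{12}$ allowed in Section 2, both inflow sides have*

$$\Theta(\kappa)=1+c_k\kappa^2+O(\kappa^3).$$

*Hence $\Theta(\kappa)>1$ outside a set without accumulation points in $[0,\infty)$.*

**Proof.** By symmetry it suffices to treat the left side, where $K_e=\{0<x_1<x_2<1\}$. Let $\xi$ be $p$ evaluated at the fractional part of $x_2-x_1$. This cell function is constant along $\beta$ and jumps only across diagonals. So $c(\xi,v)=\langle p,v\rangle_e$, and (32) applies.

The polynomial $\psi=-P_{k+1}'/P_{k+1}(0)$ satisfies $\int_0^1\psi q\,(1-s)\,ds=q(0)$ for $q\in\mathbb P_k$. Consequently $\int_{K_e}\psi(x_1)\,r=\int_er$ for all $r\in\mathbb P_k(K_e)$. Also $\int_0^1\psi=1+(-1)^k$.

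On the diagonal of $K_e$ we have $\hat\xi-\xi=\theta\,(p(1)-p(0))$, with $\theta\in\{0,1\}$ determined by $\mathbf C_{12}$. Testing (6) with $(\psi,0)^T$ on $K_e$ turns (32) into

$$\langle p,m_1\rangle_e=\big(1-\theta(1+(-1)^k)\big)\big(p(1)-p(0)\big)=\pm\big(p(1)-p(0)\big).$$

This proves the expansion. The last statement follows from analyticity. □

For instance, take $f=0$, $y^d=1$, $\alpha=\omega=1$ and the bounds $0\le u\le1$. By (5), $0<u_0<1$ almost everywhere on $\Gamma^-$. For every $\kappa>0$ outside the exceptional set, Theorem 3.8(a) shows that along $\epsilon=\kappa h$ neither the control error nor the error in the optimal value tends to zero. For the same data, the corrected scheme (29) has error $O(h^{1/2})$ uniformly in $\epsilon\in(0,1]$.

## 5. Conclusions

At a fixed mesh Péclet number, the LDG method for (1)–(2) converges to a homogenized control problem in which boundary data can be cheaper than in the true problem. The discount is determined by the flux profile of the discrete adjoint layer. The same profile provides an edgewise correction that makes the method uniformly convergent.

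The analysis is limited to constant coefficients, uniformly refined meshes and penalties proportional to $\epsilon/h$. We do not claim that $h^{1/2}$ is the best order for the optimal value. Variable velocities and adaptively generated meshes remain to be studied.
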